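# On the Convergence of Monte Carlo UCB beyond Feed-Forward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo UCB (MC-UCB) estimates action values by averaging episodic returns, and acts by maximizing the estimate plus a confidence bonus. Dong, Wang and Ross stated that it converges when optimal policies never revisit a state, and conjectured that it does not converge in general. We remove this feed-forward restriction. Suppose every policy terminates and can reach every state, rewards contain Gaussian noise, and mean rewards avoid finitely many hyperplanes. Then first-visit MC-UCB almost surely learns the optimal policy and the optimal V function, whatever cycles the MDP has. We identify the limit of every Q estimate and the exact constant in the logarithmic regret. With a simple rule for revisited states, the limit is the optimal Q function. A small randomization extends this convergence to every finite MDP with bounded rewards in which all policies terminate. We also prove the conjecture, with a deterministic three-state MDP on which MC-UCB has linear regret. This MDP is acyclic, so the feed-forward theorem itself needs further hypotheses.

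## 1 Introduction

Tabular Q-learning converges almost surely regardless of how the states of a discounted Markov decision process (MDP) are connected (Tsitsiklis, 1994). Monte Carlo control, which learns from complete returns, has no comparable guarantee. Its averages mix returns from many past policies. When the MDP has cycles, errors at different states can sustain one another.

Dong, Wang and Ross (2022) avoid this feedback by studying MC-UCB on Optimal Policy Feed-Forward (OPFF) MDPs, where optimal policies never revisit a state. Their main theorem asserts that the V and Q estimates then converge to their optimal values. The assumption fails as soon as an optimal action can leave the agent where it was. They conjecture that convergence fails for some MDPs, and they ask for regret bounds with random episode lengths.

Our main contribution is a convergence theorem with no feed-forward assumption (Theorem 1). It holds for every exploration constant, needs no exploring starts over actions, and gives the exact asymptotic regret. Backward induction over states is unavailable in this setting. We show instead that, over long periods, MC-UCB behaves like policy iteration.

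Our second contribution is a proof of the conjecture (Theorem 2). The counterexample is itself OPFF. It fails because different states explore in the same episodes, an effect that the proof of Theorem 1 must rule out.

## 2 Preliminaries

The MDP has a finite set $\mathcal S$ of nonterminal states, a terminal state, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Episodes start from a fixed distribution $\nu$, possibly a point mass. Let $\Pi$ be the set of deterministic stationary policies.

We write $V^\pi,Q^\pi$ for expected total rewards, $V^*,Q^*$ for their optimal values, and $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. An action with $A^\pi(s,a)>0$ is *improving*. The policy $\pi[s\to a]$ takes $a$ at $s$ and agrees with $\pi$ elsewhere.

Theorem 1 uses four assumptions.

- **(A1) Termination.** Every $\pi\in\Pi$ terminates with probability one (w.p.1) from every state.
- **(A2) Coverage.** Under every $\pi\in\Pi$, an episode visits each state with positive probability.
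- **(A3) Noise.** The reward at $(s,a)$ is a bounded random variable plus $\sigma(s,a)\xi$. Here $\sigma(s,a)>0$, and $\xi$ is standard normal and independent of the past, the bounded part and the next state.
- **(A4) No ties.** $A^\pi(s,a)\ne0$ whenever $\pi\in\Pi$ and $a\ne\pi(s)$.

Assumption (A2) holds, for example, if $\nu$ has full support. For $a\neq\pi(s)$, the advantage $A^\pi(s,a)$ is a nonzero linear function of the mean rewards, so (A4) excludes only finitely many hyperplanes. It implies that distinct policies have distinct V functions. In particular, there is a unique optimal $\pi^*\in\Pi$.

### 2.1 The Monte Carlo UCB Framework

Before episode $n$, let $N_n(s,a)$ be the number of returns stored for $(s,a)$, and let $Q_n(s,a)$ be their average. Let $N_n(s)$ and $V_n(s)$ be the number and average of all returns stored at $s$. For a constant $C>0$, the *index* of $(s,a)$ is
$$U_n(s,a)=Q_n(s,a)+C\sqrt{\frac{\log N_n(s)}{N_n(s,a)}}.$$
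Untried actions have index $+\infty$.

**Algorithm 1: First-visit MC-UCB.** For $n=1,2,\dots$:

1. At each state choose the *leader* $\pi_n(s)=\arg\max_aU_n(s,a)$, breaking ties by the lowest label.
2. Generate an episode following $\pi_n$.
3. For each visited $s$, store the return from its first visit under $(s,\pi_n(s))$. We say that this pair is *played*.

**Optional loop rule.** If $N_n(s,\pi_n(s))<\log^{3/2}(1+N_n(s))$, then on the second and later visits to $s$ in step 2, take an action with the largest count $N_n(s,\cdot)$.

This is a variant of the rule of Dong et al., who take the greedy action when a loop is detected and also cap the episode length. We use no cap. On acyclic MDPs all these versions coincide.

The regret is
$$R_n=\sum_{t<n}\Big(\sum_s\nu(s)V^*(s)-\mathbb E[\text{total reward of episode }t\mid\mathcal F_t]\Big),$$
where $\mathcal F_t$ is the history before episode $t$.

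## 3 Related Work

Most convergence theory for Monte Carlo control assumes exploring starts. Convergence is known under uniform updates (Tsitsiklis, 2002) and for OPFF MDPs (Wang et al., 2022), and it can fail otherwise (Bertsekas and Tsitsiklis, 1996).

Oliviers and Vinnicombe (2026a) prove convergence in general MDPs when only the initial pair is updated and the actions at each state are updated equally often. They also give counterexamples for sample averages (2026b). We borrow their plan of following improving policies and locking in each improvement with probability bounded below. Their theorem does not apply to MC-UCB, which updates some actions exponentially less often than others.

On trees, MC-UCB is essentially UCT (Kocsis and Szepesvári, 2006). Shah, Xie and Xu (2019) analyze a version with polynomial bonuses. Saffidine, Cazenave and Méhat (2012) observe that some ways of sharing statistics between transpositions mislead UCT.

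For a single bandit, the almost sure regret constant is known (Cowan and Katehakis, 2015; Fan and Glynn, 2022), and Theorem 1 extends it to MDPs. Hansen, Misra and Pai (2021) show that independent UCB learners in pricing games can synchronize their experiments, which is the mechanism behind Theorem 2. Our use of the runner-up index resembles the prevailing charge of Weber (1992).

## 4 Almost Sure Convergence for MDPs with Cycles

Define
$$\bar Q(s,a)=\begin{cases}Q^*(s,a)&\text{with the loop rule},\\ V^{\pi^*[s\to a]}(s)&\text{without it},\end{cases}\qquad \Delta(s,a)=V^*(s)-\bar Q(s,a).$$
In both cases $\Delta(s,a)>0$ exactly when $a\ne\pi^*(s)$.

**Theorem 1 (Almost sure convergence of MC-UCB).** *Assume (A1)–(A4) and let $C>0$. With or without the loop rule, the following hold w.p.1.*

1. *$V_n(s)\to V^*(s)$ and $Q_n(s,a)\to\bar Q(s,a)$ for all $s,a$. In particular, the greedy policy is eventually $\pi^*$.*
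2. *For all large $n$, the policy $\pi_n$ differs from $\pi^*$ in at most one state.*
3. *$N_n(s,a)/\log n\to C^2/\Delta(s,a)^2$ for $a\ne\pi^*(s)$, and*
$$\frac{R_n}{\log n}\to\sum_s\sum_{a\ne\pi^*(s)}\frac{C^2}{\Delta(s,a)}.$$

The learner can enforce (A2)–(A4). For $0<\alpha<1$, define *$\alpha$-randomized MC-UCB* as Algorithm 1 with the loop rule and two changes.

- Each episode opens with $k$ uniformly random, unrecorded steps, where $k\geq0$ has probability $(1-\alpha)\alpha^k$. Episodes that end during these steps are discarded.
- In the returns used for the indices, each reward is increased by $\zeta(s,a)+\alpha\xi$. The offsets $\zeta(s,a)$ are drawn once, independently and uniformly from $[0,\alpha]$. The standard normal $\xi$ is drawn afresh at each step.

**Corollary 1.** *Consider any MDP with bounded rewards that satisfies (A1), restricted to the states reachable from its start. For all sufficiently small $\alpha$, the averages of the unperturbed returns under $\alpha$-randomized MC-UCB converge to $V^*$ and $Q^*$ w.p.1.*

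The proof first shows that the algorithm settles on some policy at arbitrarily late times. It then shows that this property passes from any suboptimal policy to a better one. Finally, it shows that different states eventually explore in different episodes.

### 4.1 Basic Estimates

The letters $K,c$ denote positive nonrandom constants, which may change from line to line. Pathwise estimates hold w.p.1 at all sufficiently late times. Fix $\gamma>0$ smaller than every nonzero $|A^\pi(s,a)|$ and every nonzero $|V^\pi(s)-V^{\pi'}(s)|$.

Let $X_t(s)$ indicate that episode $t$ visits $s$, and let $G_t(s)$ be the first-visit return. Put
$$\rho_t(s)=\mathbb E[X_t(s)\mid\mathcal F_t],\qquad \mu_t(s)=\mathbb E[G_t(s)\mid\mathcal F_t,\,X_t(s)=1].$$
An episode has only finitely many possible conditional laws. Under each, its length has an exponential tail, because a policy in $\Pi$ is followed between consecutive first visits. By (A2), each state can be reached along a path without repetitions, so $\rho_t(s)\ge\rho$ for a constant $\rho>0$.

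Telescoping gives, for any $\pi\in\Pi$,
$$\mu_t(s)-V^\pi(s)=\mathbb E\Big[\sum_i A^\pi(s_i,a_i)\,\Big|\,\mathcal F_t,\,X_t(s)=1\Big],\tag{1}$$
where the sum runs from the first visit to $s$ until termination.

We also use the following consequence of (A3).

**Steering property.** For every $B>0$ there is $p_B>0$ such that the following holds. Given $\mathcal F_t$, choose one state and assign a sign to every state. With probability at least $p_B$, the episode visits the chosen state, and each first-visit return has its assigned sign and modulus in $[B,B+1]$.

Indeed, with probability at least $\rho/2$ the episode visits the chosen state and has length at most $K$. Given the path and the bounded reward parts, the first-visit returns are jointly Gaussian. Their means are bounded, and their covariance is one of finitely many nonsingular matrices.

**Lemma 1 (Noise on intervals).** *Let $\chi_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Let $Y_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[Y_t\mid\mathcal F_t]=0$ and $\mathbb E[e^{c|Y_t|}\mid\mathcal F_t]\le K$. Then w.p.1, for all large $n$, all $\eta\in[1/n,1]$ and all disjoint nonempty intervals $J_1,\dots,J_k\subset[1,n]$,*
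$$\sum_i\Big|\sum_{t\in J_i}\chi_tY_t\Big|\le\eta\sum_i\sum_{t\in J_i}\chi_t+\frac K\eta\,k\log\frac{en}k.$$

The proof is in Appendix A. Apply the lemma to $X_t(s)-\rho_t(s)$ and $X_t(s)(G_t(s)-\mu_t(s))$, with $\chi_t$ indicating $\pi_t(s)=a$. If $(s,a)$ is played $k$ times in a subinterval of $[1,n]$, then on that subinterval
$$a\text{ leads at most }K(k+\log n)\text{ times},\qquad\Big|\sum_{\rm plays}(G_t(s)-\mu_t(s))\Big|\le K\big(\sqrt{k\log n}+\log n\big).\tag{2}$$

Every pair is played infinitely often. Otherwise its index would be at least of order $\sqrt{\log n}$. By the martingale strong law, actions played infinitely often have index $o(\sqrt{\log n})$, so they would eventually stop leading, a contradiction. Hence, for a constant $K_1$ and all large $n$,
$$N_n(s)\ge\rho n/2,\qquad N_n(s,a)\ge1,\qquad|Q_n(s,a)|\le K_1.\tag{3}$$

The next two estimates are deterministic once $N_t(s)\ge ct$. If $(s,a)$ is not played in episode $t$, then
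$$0\le U_{t+1}(s,a)-U_t(s,a)\le\frac{K X_t(s)}{t\sqrt{N_t(s,a)\log t}}.\tag{4}$$
If it is played, the right side still bounds the increase of its bonus.

For a level $\theta$, put $W_t=N_t(s,a)(U_t(s,a)-\theta)$. If the pair is played $k$ times in $[m,n)$, then
$$W_n-W_m=\sum_{\rm plays}(G_t(s)-\theta)+\beta,\tag{5}$$
where
$$0\le\beta\le C\sqrt{\log n}\Big(\sqrt{N_m(s,a)+k}-\sqrt{N_m(s,a)}\Big)+\frac{K(n-m)}{\sqrt m}.$$

We now define what it means to settle on a policy $\pi$. Call $\pi(s)$ the *incumbent*. Its best rival's index and its *lead* are
$$M_n(s)=\max_{a\ne\pi(s)}U_n(s,a),\qquad D_n(s)=N_n(s,\pi(s))\big(U_n(s,\pi(s))-M_n(s)\big).$$
While the incumbent leads, (4) and (5) give
$$D_{t+1}(s)-D_t(s)\ge X_t(s)\big(G_t(s)-M_t(s)-o(1)\big).\tag{6}$$

At time $n$, and with tolerance $\epsilon$, a state $s$ is

- *calibrated* if $N_n(s)-N_n(s,\pi(s))\le\epsilon n/\log n$ and $|Q_n(s,\pi(s))-V^\pi(s)|\le\epsilon/\log n$;
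- *protected* if $M_n(s)\le V^\pi(s)-\gamma+\epsilon$ and $D_n(s)\ge\epsilon^{-1}\log^{3/2}n$.

A time $n\ge1/\epsilon$ is *$(\pi,\epsilon)$-settled* if (3) holds, $\pi_n=\pi$, and every state is calibrated or protected. On a sample path, $\pi$ is *recurrent* if it has a settled time for every $\epsilon>0$.

With $N=N_n(s,\pi(s))$, we have $D_n(s)\le KN+C\sqrt{N\log n}$. So at settled times $N/\log^{3/2}n\to\infty$ as $\epsilon\to0$, and the loop rule does not affect incumbents.

### 4.2 Existence of a Recurrent Policy

We begin with a deterministic statement. Let $(\tilde\pi_t)_{t\in I}$ be policies indexed by a finite interval, with weights $\rho_t(s)\in[\rho,1]$. A *tenure* of $s$ is a maximal subinterval on which $\tilde\pi_t(s)$ is constant. A *switch* is the boundary between consecutive tenures.

Put $\kappa=\gamma/20$. Suppose each state that switches has thresholds $\theta_s^-<\theta_s^+<\theta_s^-+\gamma$, both at distance at least $\kappa$ from $\{V^\pi(s):\pi\in\Pi\}$. The *cost* of a switch at $s$ is
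$$\max_J\sum_{t\in J}\rho_t(s)\big(V^{\tilde\pi_t}(s)-\theta_s^+\big)+\max_{J'}\sum_{t\in J'}\rho_t(s)\big(\theta_s^--V^{\tilde\pi_t}(s)\big).$$
Here $J$ ranges over final segments of the old tenure, and $J'$ over initial segments of the new one. Empty segments are allowed. Let $\operatorname{cost}(I)$ be the sum over all switches.

**Lemma 2 (Monotonicity).** *After deleting at most $K\operatorname{cost}(I)$ times from $I$, the vectors $V^{\tilde\pi_t}$ are nondecreasing in every coordinate.*

*Proof.* We use induction on the number of states that switch in $I$. If none does, there is nothing to prove.

Fix a state $s$ that switches. Fewer states switch inside each of its tenures. The costs of these tenures, regarded as intervals in their own right, sum to at most $\operatorname{cost}(I)$. By induction, $K\operatorname{cost}(I)$ deletions make the values nondecreasing within every tenure of $s$.

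Consider a tenure other than the first, and suppose $x$ of its times were deleted. The surviving times with $V^{\tilde\pi_t}(s)<\theta_s^-$ precede all its other survivors. If there are $y>0$ of them, the initial segment ending at the last one shows that the opening switch costs at least $\rho\kappa y-Kx$. So we can delete these times too, within the allowed total. In the same way, delete the times with $V^{\tilde\pi_t}(s)>\theta_s^+$ from every tenure other than the last. Do this for each switching state, and take the union of the deleted sets.

Let $t<t'$ survive, and put $g=V^{\tilde\pi_{t'}}-V^{\tilde\pi_t}$. At a state where the two policies differ, $V^{\tilde\pi_t}(s)\le\theta_s^+$ and $V^{\tilde\pi_{t'}}(s)\ge\theta_s^-$. Hence $g(s)>-\gamma$, which forces $g(s)\ge0$. At a state where they agree, $g(s)$ is the expectation of $g$ at the next state. Stopping at the first disagreement or at termination gives $g\ge0$ everywhere. ∎

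**Lemma 3.** *W.p.1 some policy is recurrent.*

*Proof.* Fix a large integer $L$. For $6\log_2L\le j\le L-2$, let $B_j=[2^j,2^{j+1})$ and $I_j=B_{j-1}\cup B_j\cup B_{j+1}$. We work on the union of these windows.

Call a pair *heavy* once its count reaches $L^3$. By (3), each state has a heavy action. Let $\tilde\pi_t(s)$ be the heavy action with the largest index, with the same tie-breaking as before. No other heavy action can be played at $s$.

Call an episode *exceptional* if some leader is not heavy. By (2), there are at most $KL^3$ such episodes. In all others, $\pi_t=\tilde\pi_t$ and $\mu_t=V^{\tilde\pi_t}$.

**Step 1: total overshoot is bounded.** Define
$$w_t(s)=\max_{a\text{ heavy}}U_{t+1}(s,a)-U_{t+1}(s,\tilde\pi_t(s))\ge0.$$
Let $\Phi_t(s)$ be the sum of the heavy indices at $s$, omitting the largest. Heavy indices are bounded, so $|\Phi_t(s)|\le K$.

While the heavy set is unchanged, $\Phi_{t+1}(s)-\Phi_t(s)$ equals $-w_t(s)$ plus the growth of the heavy indices other than that of $\tilde\pi_t(s)$. By (4), this growth totals at most $K/L$. The heavy set changes at most $|\mathcal S||\mathcal A|$ times. Therefore
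$$\sum_jz_j\le K,\qquad\text{where }z_j=\sum_s\sum_{t\in I_j}w_t(s).\tag{7}$$

Call $j$ *smooth* if the heavy set is constant on $I_j$ and $z_j\le c_0$. The constant $c_0\le\kappa/2$ is chosen in Step 4. All but $K$ indices are smooth. In the next two steps, fix a smooth $j$ and put $n=2^{j+2}$.

**Step 2: switches are few.** A state with one heavy action has no switches. At any other state, let $f_t(s)$ be the second largest heavy index.

At most $nz_j$ switches have overshoot above $1/n$. Each other switch is followed by a time $t$ at which the largest heavy index is within $1/t$ of $f_t(s)$. Suppose the leader at $s$ is heavy at such a time. By steering, with conditional probability at least $c$ it receives a return below $-K_1-3$. This makes $w_t(s)\ge1/n$, which can happen at most $nz_j$ times.

Apply Lemma 1 to the centered indicator of such a return, with $\chi_t$ selecting these times. We do this separately for each of the finitely many possible heavy sets, so that $\chi_t$ does not depend on $L$. It follows that the number $k$ of switches in $I_j$ satisfies
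$$k\le K(nz_j+L^3).\tag{8}$$

**Step 3: switches are cheap.** In one episode, $f_t(s)$ changes by at most $w_t(s)$ plus the growth in (4). A new top action enters at the previous value of $f_t(s)$, up to the same growth. So on $I_j$, all these levels lie in an interval $[u,v]$ of length at most $\kappa$.

Choose $\theta_s^-\in\{u-\kappa,u-4\kappa\}$ and $\theta_s^+\in\{v+\kappa,v+4\kappa\}$ at distance at least $\kappa$ from every $V^\pi(s)$. This is possible because distinct values are more than $20\kappa$ apart.

Suppose a tenure starts with a switch at time $t_0$, with index $\lambda$. Throughout the tenure, this index stays at least as large as that of the previous action, which is at least $\lambda-w_{t_0-1}(s)$. For $J'=[t_0,t)$ with $t$ in the tenure, (5) gives
$$\sum_{\text{plays in }J'}(\lambda-G(s))\le nw_{t_0-1}(s)+o(|J'|),$$
where $o(\cdot)$ refers to $L\to\infty$. Including the last time of the tenure adds at most $K$ to the cost.

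Now let $J=[t,t_1)$ be a final segment of a tenure that ends in a switch, and take $\lambda=f_t(s)$. The index is at least $\lambda$ at time $t$. By (4), it is at most $\lambda+o(|J|/n)$ at time $t_1$. Thus (5) gives
$$\sum_{\text{plays in }J}(G(s)-\lambda)\le o(|J|).$$

In both cases $\lambda\in[u,v]$. Replace each sum over plays by the corresponding sum of $\pm\rho_t(s)(V^{\tilde\pi_t}(s)-\lambda)$ over times. The errors are:

- bounded multiples of interval sums of $X_t(s)G_t(s)-\rho_t(s)\mu_t(s)$ and $X_t(s)-\rho_t(s)$;
- at most $KL$ for each exceptional episode, by (2).

Apply Lemma 1 with a small fixed $\eta$ to the maximizing segments, separately for each state and each kind of segment. Replacing $\lambda$ by $\theta_s^\pm$ gains at least $\rho\kappa$ per time, which absorbs all errors proportional to segment length. Writing $\phi(x)=x\log(e/x)$, we obtain from (8) and $n\ge L^6$ that
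$$\operatorname{cost}(I_j)\le K\big(nz_j+L^4+k\log(en/k)\big)\le Kn\,\phi(z_j+L^{-2}).$$

**Step 4: one policy dominates.** Delete from $I_j$ the times given by Lemma 2 and the exceptional times. This removes at most $2^jd_j$ times, where $d_j=K\phi(z_j+L^{-2})$. Since $\phi(x)\le K(x+j^{-2})\log j$, (7) gives
$$\sum_{j\text{ smooth}}d_j/\log j\le K.\tag{9}$$
Choose $c_0$ so that $d_j<1/(2|\Pi|)$ for smooth $j$ and large $L$.

Let $\pi^{(j)}$ be a most frequent value of $\tilde\pi_t$ in $B_j$. For smooth $j$, each of $\pi^{(j-1)},\pi^{(j)},\pi^{(j+1)}$ survives in its own block, so their values are nondecreasing. By (A4), $\pi^{(j)}$ changes at most $|\Pi|$ times along a run of smooth indices. Hence all but $K$ indices are smooth with $\pi^{(j-1)}=\pi^{(j)}=\pi^{(j+1)}$. For these, every survivor in $B_j$ uses $\pi^{(j)}$.

The sum of $1/(j\log j)$ over our range tends to infinity with $L$. So these indices contain a run $[j_1,j_2]$, with a common policy $\pi$, over which this sum also tends to infinity. For $j$ in the run, put
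$$y_j=2^{j_1-j}+\sum_{i=j_1}^j2^{i-j}d_i.$$
All but $2^jy_j$ of the episodes before $2^{j+1}$ follow $\pi$ exactly. By (9), $\sum_jy_j/\log j\le K$, and therefore $\min_jjy_j\to0$ as $L\to\infty$.

Take a minimizing $j$ and a time $m\in B_j$ with $\pi_m=\pi$. All but $o(m/\log m)$ earlier episodes followed $\pi$. By (2), every state is calibrated at $m$ with tolerance $o(1)$. Since $\Pi$ is finite, some policy is recurrent. ∎

### 4.3 Passing to a Better Policy

Fix $\pi$, and let $\operatorname{dev}(m,n)$ count the times $t\in[m,n)$ with $\pi_t\ne\pi$.

**Lemma 4 (Waiting).** *There is a constant $K_0$ for which the following holds w.p.1 as $\epsilon\to0$. Let $n_0$ be $(\pi,\epsilon)$-settled, and let $\tau\le\infty$ be the first later time at which an improving action leads.*

1. *For $n_0\le n<\tau$, we have $\operatorname{dev}(n_0,n)\le K(n_0+\log n)$. If $\pi_n=\pi$, then $n$ is $(\pi,o(1))$-settled, uniformly in $n$.*
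2. *If $\tau<\infty$, let $m<\tau$ be the last time with $\pi_m=\pi$. Then some state $s$, calibrated at $m$ with tolerance $o(1)$, has an improving action $a$ with*
$$U_m(s,\pi(s))-U_m(s,a)\le K_0\frac{\log m}m.\tag{10}$$

*Proof.* Put $n_1=n_0\log^3n_0$, and let $P$ be the set of states not calibrated at $n_0$. We prove two assertions by induction on $n\le\tau$:

- (i) If $s\notin P$ or $n\ge n_1$, then $s$ is calibrated at $n$.
- (ii) If $s\in P$ and $n\le2n_1$, then $s$ is protected at $n$.

We assume them before time $n$ with a small fixed tolerance, and derive them at $n$ with a uniform tolerance $o(1)$.

During $[n_0,n)$, no improving action leads, and the loop rule can fall back only on incumbents. By (1), each play of an action $b\ne\pi(s)$ has $\mu_t(s)\le V^\pi(s)-\gamma$. Such plays occur only at calibrated states, where the incumbent's index is $V^\pi(s)+o(1)$. Episodes with $\pi_t=\pi$ have $\mu_t=V^\pi$.

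Suppose $b$ is played $k\ge1$ times in $[n_0,n)$. At its last play its index is at least $V^\pi(s)-\gamma/2$. With $N=N_{n_0}(s,b)$, (2) gives
$$0\le KN-\tfrac\gamma2(k-1)+K\sqrt{(N+k)\log n}+K\log n.$$
Thus $k\le K(N+\log n)$. By (2) again, $\operatorname{dev}(n_0,n)\le K(n_0+\log n)$.

For $n\le2n_1$, only states outside $P$ contribute, so the bound improves to $K(\epsilon n_0/\log n_0+\log n)$. In all cases $\operatorname{dev}(n_0,n)=o(n/\log n)$. The summed error in the incumbent's returns from before $n_0$ is at most $\epsilon n_0/\log n_0$ outside $P$, and at most $Kn_0$ in $P$. Together with (2), this proves (i).

Next we show that whenever $n_0\le m\le n$ and $\pi_m=\pi$,
$$\operatorname{dev}(m,n)\le K\log n+o(n-m).\tag{11}$$
The preceding bound gives this for $n>2m$, so assume $n\le2m$. By (i) and (ii), a state that deviates in $[m,n)$ is calibrated throughout $[m,n]$. For any state calibrated throughout, put $\theta=U_m(s,\pi(s))$. Then (2) and (5) give
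$$U_t(s,\pi(s))\ge\theta-K(n-m+\log n)/n\qquad(m\le t\le n).\tag{12}$$

Suppose $b\ne\pi(s)$ is played $k\ge1$ times in $[m,n)$, last at $t$, and use (5) for $b$ at level $\theta$. We have $W_m\le0$. By (12) and calibration, $W_t\ge-o(n-m+\log n)$. On the other hand,
$$W_t-W_m\le-\tfrac\gamma2(k-1)+K\sqrt{k\log n}+K\log n+o(n-m).$$
Hence $k\le K\log n+o(n-m)$, and (2) gives (11).

For (ii), no rival at $s\in P$ has been played since $n_0$. By (4), $M_t(s)$ has grown by at most $K\log\log n_0/\sqrt{\log n_0}=o(1)$. Then (2), (6) and (11) give
$$D_n(s)\ge D_{n_0}(s)+c(n-n_0)-K\log n.$$
Since $\log n\sim\log n_0$, this proves (ii) and completes part 1.

For part 2, (11) gives $\tau-m\le K\log m$. The state at which an improving action leads is not protected at $\tau$. By (i) and (ii), it is calibrated throughout $[m,\tau]$. Now (12) and (4) give (10). ∎

**Lemma 5 (Takeover).** *There is $p>0$ such that, for every $\delta>0$ and all sufficiently small $\epsilon$, the following holds. Suppose $n$ is $(\pi,\epsilon)$-settled, $s^\circ$ is calibrated, and an improving action $a^\circ$ at $s^\circ$ satisfies (10) at time $n$. Put $\pi'=\pi[s^\circ\to a^\circ]$. Given $\mathcal F_n$, with probability at least $p$ some later time is $(\pi',\delta)$-settled.*

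*Proof.* Put $\ell=\log n$, $h=\lceil\ell^2\rceil$ and $\theta_s=U_n(s,\pi(s))$. At calibrated states, $\theta_s=V^\pi(s)+o(1/\ell)$ as $\epsilon\to0$. We follow the process for at most $3h$ episodes.

Call a pair a *challenger* if it is neither an incumbent nor $(s^\circ,a^\circ)$. Let $t_1\ge n$ be the first time $a^\circ$ leads at $s^\circ$. Call an episode *special* if it is episode $t_1$ or some challenger leads, counting only the first $|\mathcal S||\mathcal A|$ such episodes. All others are *ordinary*.

Define a law $\tilde{\mathbb P}$ by conditioning each special episode on a steering event, with a large constant $B$. The chosen state is $s^\circ$ at time $t_1$, and otherwise a state led by a challenger. States led by challengers receive negative signs, and the rest receive positive signs. Then
$$\mathbb P(\,\cdot\mid\mathcal F_n)\ge p_B^{|\mathcal S||\mathcal A|}\,\tilde{\mathbb P}.$$
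So it suffices to bound the probability of success under $\tilde{\mathbb P}$.

Consider a challenger at a calibrated state, with count $N\le\epsilon n/\ell$. Its first steered return lowers its average by at least $2/N$. By (4), its bonus grows by at most $1/N$ over the whole period. Its index therefore stays at most $\theta_s-\ell/(\epsilon n)$ afterwards. For small $\epsilon$, no challenger can lead after being played, and none can lead at a protected state, as long as
$$\begin{aligned}U_t(s,\pi(s))&\ge\theta_s-K\ell/n&&\text{at states calibrated at }n,\\ D_t(s)&\ge D_n(s)-K\ell&&\text{at states protected at }n.\end{aligned}\tag{13}$$
Each special episode other than $t_1$ then plays a new challenger. Thus the cap on special episodes is not reached while (13) holds.

**Before $t_1$.** Draw the ordinary episodes that follow $\pi$ from an i.i.d. sequence. Let $Z_k(s)$ be the sum of $X(s)(G(s)-V^\pi(s))$ over its first $k$ terms. These walks are centered and have positive variance. By the central limit theorem and Doob's inequality, for a suitable $K$ the event
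$$Z_h(s^\circ)\le-(K_0+1)\ell,\qquad\max_{s,\,k\le h}|Z_k(s)|\le K\ell$$
has probability at least $c$.

For a calibrated incumbent, (5) at level $\theta_s$ gives $W_t=Z_k(s)+o(\ell)$ after $k$ ordinary episodes. On the displayed event, this and (6) maintain (13) by induction on time. After $h$ ordinary episodes, (10) would put the incumbent at $s^\circ$ strictly below $a^\circ$, so no further ordinary episode could precede $t_1$. Hence $t_1\le n+h+|\mathcal S||\mathcal A|$.

**After $t_1$.** Ordinary episodes keep their original conditional laws. Given the history at $t_1$, with probability at least $1/2$ all partial sums over the next $h$ ordinary episodes satisfy
$$\Big|\sum X_t(s)(G_t(s)-\mu_t(s))\Big|+\Big|\sum(X_t(s)-\rho_t(s))\Big|\le K\ell\quad\text{for all }s,\tag{14}$$
$$\sum X_t(s^\circ)\big(G_t(s^\circ)-\mu_t(s^\circ)+\gamma/2\big)\ge-B/2.\tag{15}$$
Doob's inequality gives (14). For a small fixed $\lambda>0$, the exponential of $-\lambda$ times the sum in (15) is a supermartingale. So (15) fails with probability at most $e^{-\lambda B/2}$.

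Assume (14) and (15). We check by induction on time that $a^\circ$ keeps leading and that (13) persists, with a larger constant. While both hold, ordinary episodes use only incumbents and $(s^\circ,a^\circ)$. By (1),
$$\mu_t\ge V^\pi,\qquad \mu_t(s^\circ)\ge V^\pi(s^\circ)+\gamma.$$
Thus (5), (6) and (14) preserve (13). The rivals of $a^\circ$ have indices at most $V^\pi(s^\circ)+o(1)$. By (6), episode $t_1$ gives $a^\circ$ a lead of at least $2B/3$, and later special episodes only increase it. By (15), the lead stays positive. This completes the induction.

After these $h$ ordinary episodes and boundedly many special ones, we reach a time $t_2$ with $\pi_{t_2}=\pi'$. By (14), the loop rule stops affecting $a^\circ$ after $O(\ell^{3/2})$ episodes. So $\mu_t=V^{\pi'}$ in all but $o(h)$ of the episodes in $[t_1,t_2)$. Since $V^{\pi'}\ge V^\pi$, there are three cases.

- A protected state remains protected, by (4) and (13).
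- A calibrated state with $V^{\pi'}(s)=V^\pi(s)$ remains calibrated. Its rivals' counts change by $O(1)$, and its incumbent's average changes by $O(h/n)$.
- Any other calibrated state, including $s^\circ$, has $V^{\pi'}(s)>V^\pi(s)+\gamma$. The rivals of $\pi'(s)$ have indices at most $\theta_s+o(h/n)$. By (14) and (5), or (6) at $s^\circ$, the lead of $\pi'(s)$ is at least $ch$. So the state becomes protected.

Thus $t_2$ is $(\pi',o(1))$-settled. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Suppose a suboptimal $\pi$ is recurrent. It has an improving action, and every action is played infinitely often, so $\tau<\infty$ in Lemma 4. For some fixed improvement $\pi'$, the hypothesis of Lemma 5 therefore holds at arbitrarily late times with arbitrarily small $\epsilon$.

By Lévy's zero–one law, the conditional probability that a $(\pi',\delta)$-settled time exists converges to the indicator of that event. It is at least $p$ infinitely often, so the event occurs. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $\pi'$ is recurrent. Starting from Lemma 3 and making finitely many improvements, we conclude that $\pi^*$ is recurrent w.p.1.

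Apply Lemma 4 to $\pi^*$, for which $\tau=\infty$. Only $O(\log n)$ of the first $n$ episodes deviate from $\pi^*$. Let $\rho^*(s)$ be the probability of visiting $s$ under $\pi^*$. Lemma 1 gives $V_n\to V^*$ and
$$U_n(s,\pi^*(s))=V^*(s)+O(n^{-2/5}),\qquad N_n(s)=\rho^*(s)n+O(n^{3/5}).\tag{16}$$

We next prove part 2. Let $q_j(s,a)$ be the average of the first $j$ returns of $(s,a)$, and put
$$T_j(s,a)=\frac j{C^2}\big(V^*(s)-q_j(s,a)\big)^2-\log\rho^*(s).$$
Suppose a run of deviations at $s$ begins at time $n$, with leader $a$ and count $j=N_n(s,a)=O(\log n)$. The action $a$ has just overtaken $\pi^*(s)$ without being played. By (4) and (16), $U_n(s,a)=V^*(s)+O(n^{-2/5})$. Solving for the logarithm gives
$$\log n=T_j(s,a)+O(n^{-1/3}).\tag{17}$$

For $s\ne s'$ and any actions $a,a'$, we claim that
$$\mathbb P\big(|T_j(s,a)-T_i(s',a')|\le x\big)\le K\sqrt{(i+j)x}.\tag{18}$$
Consider the first episode after which both quantities are determined. Whether a given episode has this property depends on its path and on the past, but not on its own Gaussian variables. If it records both of the last required returns, take the state visited first. Otherwise take the state whose last required return it records. Say this state is $s$.

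Condition on everything up to the end of that episode except the variable $\xi$ at the first visit to $s$. Then $T_i(s',a')$ is fixed, whereas
$$T_j(s,a)=\frac{(\sigma(s,a)\xi+u)^2}{C^2j}+v$$
with $u,v$ fixed. The event in (18) confines $\xi$ to a set of Lebesgue measure at most $K\sqrt{jx}$. This proves the claim.

Take $x=(i+j)^{-7}$. By the Borel–Cantelli lemma, the event in (18) occurs for only finitely many $(i,j)$. If two states deviate in episode $n$, both runs began within $O(\log n)$ episodes of $n$. Then (17) gives
$$|T_j(s,a)-T_i(s',a')|=O(n^{-1/3})$$
for counts $i,j=O(\log n)$ that tend to infinity with $n$. This can happen only finitely often, which proves part 2.

Every sufficiently late play of $a\ne\pi^*(s)$ therefore takes place with all other states following $\pi^*$. Its count is $O(\log n)$, so the loop rule, if used, selects $\pi^*(s)$ on revisits. In either version $\mu_t(s)=\bar Q(s,a)$. The martingale strong law now gives part 1.

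For part 3, compare the index of $a$ with (16). At its last play before $n$, the index is at least $V^*(s)-o(1)$. Hence
$$\limsup_n N_n(s,a)/\log n\le C^2/\Delta(s,a)^2.$$
At the last time before $n$ at which $\pi^*(s)$ leads, which is $n-O(\log n)$, the index is at most $V^*(s)+o(1)$. This gives the matching lower bound.

Finally, a late episode with $\pi_t(s)=a\ne\pi^*(s)$ has regret $\rho_t(s)\Delta(s,a)$. By the conditional Borel–Cantelli lemma, the sum of $\rho_t(s)$ over such episodes before $n$ is asymptotic to $N_n(s,a)$. Summing over pairs gives the limit of $R_n/\log n$. ∎

*Proof of Corollary 1.* The recorded parts of the episodes form a run of Algorithm 1 on a perturbed MDP whose initial distribution has full support. This MDP satisfies (A1)–(A3), and it satisfies (A4) for almost every choice of offsets. Each $V^\pi$ changes by $O(\alpha)$. So for small $\alpha$, its optimal policy $\hat\pi$ is also optimal in the original MDP.

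By the preceding proof, all but $O(\log n)$ recorded episodes follow $\hat\pi$. Each late exception departs from $\hat\pi$ only at the first visit to one state. By the martingale strong law, the unperturbed averages converge to $V^{\hat\pi}=V^*$ and $Q^{\hat\pi}=Q^*$. ∎

## 5 Non-Convergence for an OPFF MDP

**Theorem 2 (Linear regret).** *For every $C>0$, there is a deterministic acyclic MDP with three nonterminal states, five actions and a fixed start $s_1$ such that $V^*(s_1)=2C$, while every episode of MC-UCB has return at most $0$. Neither $V_n$ nor $Q_n$ converges to its optimal counterpart, and the greedy action at $s_1$ is eventually always suboptimal.*

*Proof.* By scaling the rewards, we may take $C=1$. Each entry below gives the reward and the next state.

| State | Action 1 | Action 2 | Actions 3, 4, 5 |
|---|---|---|---|
| $s_1$ | $-4$, to $s_2$ | $-2$, to $s_2$ | $0$, to $s_3$ |
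| $s_2$ | $+4$, to $s_3$ | $+2$, to $s_3$ | $+2$, to $s_3$ |
| $s_3$ | $-4$, terminal | $-2$, terminal | $0$, terminal |

The action sequence $2,1,3$ is optimal and earns $V^*(s_1)=2$.

State $s_3$ is visited in every episode and behaves as a deterministic bandit. Call actions 1 and 2 *costly*, and the others *free*. We claim that the costly choices at $s_3$ follow the repeating pattern $1,2,2,2,2$.

Let $k,k'$ be the counts of actions 1 and 2. After five episodes $k=k'=1$, and from then on the free actions have positive indices. It suffices to show that a costly choice is action 1 when $k'=4k$, and action 2 when $k'<4k$. Write $N$ for the total count and $L=\log N$.

If $k'=4k$, then $U(1)=2U(2)$. A costly action can lead only with a positive index, so it must be action 1.

Suppose instead that $k'\le4k-1$ and action 1 leads. Then $x=\sqrt{L/k}>4$, so $L>16k\ge16$. Moreover,
$$x-4=U(1)\ge U(2)\ge\frac x2\Big(1+\frac1{8k}\Big)-2.$$
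This gives $U(1)\ge x/(8k)>8/L$.

Fewer than $5k<L/3$ costly choices have been made, so a free action was chosen within the last $L$ episodes. Free actions are used in rotation, so its count was then at least $N/4$. At that time $U(1)\le2\sqrt{L/N}$, and $U(1)$ has since grown by at most $L/N$. But $2\sqrt{L/N}+L/N<8/L$ for $N=e^L$ and $L\ge16$. This contradiction proves the claim.

We now show by induction that $s_1$ and $s_3$ have identical counts and averages, and that every return at $s_2$ is zero. Assume this holds before an episode. Then $s_1$ and $s_3$ choose the same action. If it is free, both record $0$.

If it is costly, the episode passes through $s_2$. All past returns there are zero, so $s_2$ uses actions $1,2,3,4,5$ in rotation and pays $4,2,2,2,2$ in rotation. By the claim, the three rewards in the episode are $-d,d,-d$ for some $d\in\{2,4\}$. States $s_1$ and $s_3$ both record $-d$, and $s_2$ records $0$. This completes the induction.

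Every return from $s_1$ is thus at most $0$. After five episodes, $Q_n(s_1,\cdot)=(-4,-2,0,0,0)$, whereas $Q^*(s_1,\cdot)=(0,2,0,0,0)$. ∎

No state is revisited, so the example applies to both algorithms of Dong et al. when ties go to the lowest label. It proves their conjecture and contradicts their Theorem 1 as stated. Inserting a dummy state on the direct edges from $s_1$ to $s_3$ gives a counterexample with fixed horizon three.

The gap in their proof is the step that identifies the average return from a state, taken only over arrivals through one particular action, with the limit of its V estimate. Those arrivals can have density zero. Here, the episodes that reach $s_3$ through $s_2$ are exactly those in which $s_3$ explores.

## 6 Conclusion

The OPFF property is neither necessary nor sufficient for MC-UCB to converge. Under (A1)–(A4), the algorithm learns the optimal policy with logarithmic regret in the presence of arbitrary cycles. Without further assumptions, synchronized exploration can defeat it even on an acyclic MDP.

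Several questions remain. We do not know whether reward noise alone suffices, without coverage or the absence of ties. Corollary 1 removes these assumptions only by randomizing the algorithm, and it gives up the regret bound. Our proof also does not cover nonterminating policies, every-visit updates, or the exact loop rule of Dong et al., under which two actions at one state can be updated in the same episode. Finally, the results are asymptotic, and it would be useful to bound the time at which the optimal policy takes over.

## Appendix A: Proof of Lemma 1

The moment assumption gives constants $c_1,K_2>0$ such that $\mathbb E[e^{\lambda Y_t}\mid\mathcal F_t]\le e^{K_2\lambda^2}$ for $|\lambda|\le c_1$. Decrease $c_1$ so that $c_1K_2\le1$.

Fix $\eta$, the intervals $J_i$, and a sign $e_i$ for each interval. The exponential supermartingale with $\lambda=c_1\eta$ gives
$$\mathbb P\Big(\sum_ie_i\sum_{t\in J_i}\chi_tY_t>\eta\sum_i\sum_{t\in J_i}\chi_t+\frac{7k\log(en/k)}{c_1\eta}\Big)\le(en/k)^{-7k}.$$
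There are at most $2^k\binom nk^2\le(en/k)^{3k}$ signed families of $k$ intervals, and $(en/k)^k\ge n$ for $1\le k\le n$. A union bound over these families, over $k$, and over $\eta\in\{1,1/2,\dots,1/n\}$ gives failure probability at most $n^{-2}$. The Borel–Cantelli lemma proves the result for these values of $\eta$. Rounding any other $\eta\in[1/n,1]$ down to one of them at most doubles the constant. ∎
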